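# Horizon-Free Learning of Zero-Sum Markov Games with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an $\epsilon$-Nash equilibrium of a two-player zero-sum Markov game with $d$-dimensional linear transitions and total reward at most one can be learned from $\mathrm{poly}(d,1/\epsilon,\log H)$ episodes of self-play. To our knowledge, all earlier bounds for this model are polynomial in the horizon $H$. We need no simulator, anchor states or coverage assumption. For discounted games, the method returns stationary strategies, with optimal dependence on $\epsilon$ and the discount factor up to logarithms. The algorithm is not computationally efficient.

## 1 Introduction

Jiang and Agarwal (2018) asked whether a long horizon makes reinforcement learning harder when the dynamics are time-homogeneous and the total reward of an episode is at most one. For a single agent, the cost is at most polylogarithmic, even in Markov decision processes (MDPs) with linear transitions and arbitrarily many states. We study the same question for two competing agents. We ask for an algorithm that is:

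- *Horizon-free:* the number of episodes is polylogarithmic in the horizon $H$.
- *Size-free:* this number is polynomial in the feature dimension $d$ and independent of the numbers of states and actions.

As far as we know, it has been open whether such an algorithm exists for linear Markov games. The single-agent proofs use the fact that the optimal value can only drift downward, whichever policy is played. This bounds its total variance along every trajectory. In a game, mistakes by the two players move the value in opposite directions, and the total variance can be of order $H$.

**Contributions:** We show that both properties can be achieved.

- *Variance-relative fixed points (VRFPs):* Section 3 defines approximate fixed points whose error may scale with the local variance. These yield near-optimal strategies (Proposition 1).
- *Search with an oracle:* Section 4 finds a VRFP using only $\tilde O(d^2)$ noisy Bellman backups (Theorem 1).
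- *Oracle from self-play:* Section 5 implements the backups from trajectories (Theorem 2). This gives an $\epsilon$-Nash equilibrium from $\tilde O(d^{24}/\epsilon^4)$ episodes (Theorem 3).
- *Extensions:* Section 6 obtains $\tilde O(d^{24}/\epsilon^2)$ episodes for discounted games (Theorem 4). It also shows that exploration which ignores the reward cannot be horizon-free, even for $d=6$ (Proposition 2).

### 1.1 Related work

**Horizon-free learning:** Tabular MDPs were treated by Wang et al. (2020) and Zhang et al. (2021). Li et al. (2021), Zhang et al. (2022) and Zhou et al. (2026) removed even the logarithms. Zhou and Gu (2022) gave an efficient algorithm for linear mixture MDPs. The closest work is Zhang et al. (2024), who gave an inefficient horizon-free algorithm for linear MDPs. We use it as a subroutine for exploration.

**Markov games with features:** Xie et al. (2020) studied self-play in linear games and proved a bound polynomial in $d$ and $H$. See arXiv:2612.45316 for recent sharper rates, Chen et al. (2022) for linear mixtures, and Jin et al. (2022) for general function classes. With a simulator, Sidford et al. (2020) obtained the optimal factor $(1-\gamma)^{-3}$ for tabular turn-based games. Jia et al. (2019) obtained $(1-\gamma)^{-4}$ with features.

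**Fixed points from few queries:** Chen et al. (2024) and Haslebacher et al. (2025) find fixed points of $\ell_\infty$ and $\ell_p$ contractions from few exact queries. They choose each query by Brouwer's theorem, and so do we. Our search must also handle noise that varies with the query. It borrows recursive regularization from Allen-Zhu (2018) and the counting of far pairs from Dasgupta (2005).

**Value iteration in low rank:** Vial et al. (2021) showed that monotone value iteration with $d$ features has increments $O(d^2/n)$ after $n$ steps. Zhang et al. (2024) bounded its total variation. Lemma 1 is a multiplicative form of these results. Multiplicative comparisons of horizons for tabular MDPs appear in Li et al. (2021) and Zhang et al. (2022).

## 2 Preliminaries

**Game:** The state set $\mathcal S$ and action sets $\mathcal A_1,\mathcal A_2$ are finite. Let $\mathcal Z=\mathcal S\times\mathcal A_1\times\mathcal A_2$, and let $\mathcal Z(s)$ be the set of triples with state $s$. An episode starts at a fixed state $s_1$ and has $H$ steps. At step $t$ the players act simultaneously, forming $z_t\in\mathcal Z(s_t)$. The minimizer pays $r(z_t)$ to the maximizer, and the next state is $s_{t+1}\sim P_{z_t}$. The function $r$ is known; Section 6 covers unknown linear rewards.

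**Assumption 1 (Total reward).** We have $r\ge0$, and every possible $H$-step trajectory from any state has total reward at most $1$.

**Assumption 2 (Linearity).** There are known $\phi_z\in\mathbb R^d$ and unknown $\mu(s)\in\mathbb R^d$ with $P_z(s)=\phi_z^\top\mu(s)$. Writing $\mu(f)=\sum_sf(s)\mu(s)$, we have $\|\phi_z\|_2\le1$ and $\|\mu(f)\|_2\le\sqrt d\,\|f\|_\infty$.

**Notation:** $P_zf$ and $\mathrm{Var}_zf$ are the mean and variance of $f$ under $P_z$. A function on $\mathcal S$ is also viewed as a function on $\mathcal Z$, through the state. The minimax value of the matrix $(Q(z))_{z\in\mathcal Z(s)}$ is $\mathrm{val}(Q)(s)$. The $h$-step game has value $V_h^\star$, where $V^\star_0=0$ and $V^\star_{h+1}=\mathrm{val}(r+PV_h^\star)$. The notation $\tilde O$ hides polylogarithmic factors in $d$, $H$, inverse accuracies and inverse failure probabilities.

**Goal:** The learner controls both players while it collects episodes. It then outputs strategies $\pi$ and $\nu$, which may use memory and private randomness. With $\mathrm{Pay}$ denoting expected total reward, the pair is an *$\epsilon$-Nash equilibrium* if
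$$\sup_{\pi'}\mathrm{Pay}(\pi',\nu)-\inf_{\nu'}\mathrm{Pay}(\pi,\nu')\le\epsilon .$$

**Accumulated error:** For $b:\mathcal Z\to[0,\infty)$, define
$$\kappa_h(b)=\sup\ \mathbb E\Big[1-\exp\Big(-\sum_{t\le h}b(z_t)\Big)\Big],$$
where the supremum is over all joint policies started at $s_1$. This functional is monotone and subadditive, and $\kappa_h(ab)\le a\kappa_h(b)$ for $a\ge1$. We often use $\frac12\min\{1,x\}\le1-\exp(-x)\le\min\{1,x\}$ for $x\ge0$.

**Parameters:** Fix a working accuracy $\eta\in(0,1/5]$, and set
$$D=4d\ln(1+1/\eta),\qquad \bar H=\lfloor(1+1/D)H\rfloor,\qquad \zeta=\eta/(100H).$$

**Remark 1 (Challenge 1).** To estimate $Pf$ accurately, we need samples at features where $f$ has small variance. Those features depend on $f$, so each backup may need new episodes. We therefore cannot afford the $H$ backups of value iteration.

## 3 Variance-relative fixed points

We consider known maps $\mathcal F:[0,1]^{\mathcal Z}\to[0,1]^{\mathcal S}$ that satisfy
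$$\mathcal Fq(s)-\mathcal Fq'(s)\le\max_{z\in\mathcal Z(s)}\big(q(z)-q'(z)\big)_+ .\tag{1}$$
The aim is to solve $q=P\mathcal Fq$ approximately.

**Definition 1 (VRFP).** Let $\tau>0$, $c:\mathcal Z\to[0,\infty)$ and $e:\mathcal S\to[0,\infty)$. We call $q\in[0,1]^{\mathcal Z}$ a $(\tau,c,e)$-VRFP of $\mathcal F$ if, for all $z$,
$$|q(z)-P_z\mathcal Fq|\le\tau\big(\mathrm{Var}_z\mathcal Fq+c(z)\big)+e(z),\qquad P_ze\le\tau c(z).$$

We replace the deadline $H$ by a few stages of geometric length, a device familiar from option pricing (Carr, 1998). Fix $\lambda\in(0,1]$ and put $V_0=0$. For $i=1,2,\dots$, let $q_i$ be a $(\tau,c,e_i)$-VRFP of
$$\mathcal F_iq=(1-\lambda)\min\{1,\mathrm{val}(r+q)\}+\lambda V_{i-1},$$
and put $V_i=\min\{1,\mathrm{val}(r+q_i)\}$. Each $\mathcal F_i$ satisfies (1).

Define strategies $\pi^m$ and $\nu^m$ as follows. The player keeps a private counter that starts at $m$ and drops by one with probability $\lambda$ after each step. At counter value $i\ge1$, the player uses a minimax mixed action for $r+q_i$ at the current state. Once the counter is zero, the player keeps using $q_1$. Let $T_m$ be the number of steps with a positive counter.

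**Proposition 1 (Strategies from VRFPs).** Let $\tau\le1/12$ and $\epsilon_h=18\big(\tau+\kappa_h(\tau c)+\max_ie_i(s_1)\big)$. The following hold against any opponent.

- (a) For $h\le2H$, $\pi^m$ guarantees $\mathbb E\sum_{t\le h\wedge T_m}r(z_t)\ge V_m(s_1)-\epsilon_h-\mathbb P(T_m>h)$.
- (b) For $h\le H$, $\nu^m$ guarantees $\mathbb E\sum_{t\le h\wedge T_m}r(z_t)\le V_m(s_1)+\epsilon_h$.

The counter only approximates the deadline. The next lemma shows that low rank makes this harmless. Both results are proved in Appendix A.

**Lemma 1 (Changing the horizon).** For $h\ge1$, $k\ge0$, $a>0$ and $b\ge0$,
$$\kappa_{h+k}(b)+a\le(1+1/a)^{dk/h}\big(\kappa_h(b)+a\big).$$
If $h\le H$, the same inequality holds with $V^\star_{h+k}(s_1)$ and $V^\star_h(s_1)$ in place of $\kappa_{h+k}(b)$ and $\kappa_h(b)$.

If $H\ge D$, then $\bar H-(H-1)\le4(H-1)/D$. Taking $a=\eta$ gives
$$\kappa_{\bar H}(b)\le3\kappa_{H-1}(b)+2\eta.\tag{2}$$

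**Remark 2 (Challenge 2).** Finding the exact fixed point to within $\epsilon$ is not enough, because a greedy strategy may then lose $\epsilon$ at every step. Where the variance is small, the residual must be of order $\epsilon/H$.

## 4 Fixed point search with an oracle

**Moment pairs:** For $f:\mathcal S\to[0,1]$, put $p_f=(\mu(f),\mu(f^2))$. This pair lies in the known convex compact set
$$\mathcal C=\big\{(x,y):\ \|x\|_2,\|y\|_2\le\sqrt d,\ \ (\phi_z^\top x)^2\le\phi_z^\top y\le\phi_z^\top x\ \ \forall z\big\}.$$
We use the norm $\max\{\|x\|_2,\|y\|_2\}$. For $p=(x,y)$ and $p'=(x',y')$, define
$$\sigma_z^2(p)=\phi_z^\top y-(\phi_z^\top x)^2,\qquad\Delta_z(p,p')=\max\{|\phi_z^\top(x-x')|,\ |\phi_z^\top(y-y')|\}.$$

**Definition 2 (Moment oracle).** A moment oracle comes with a known function $c:\mathcal Z\to[1/H,\infty)$ and a known convex set $\mathcal E\ni0$ of nonnegative functions on $\mathcal S$, such that
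$$P_ze\le\eta c(z)\qquad\forall z\in\mathcal Z,\ e\in\mathcal E.\tag{3}$$
Given $f:\mathcal S\to[0,1]$, it replies with $(\hat p,e)\in\mathcal C\times\mathcal E$ such that
$$\Delta_z(\hat p,p_f)\le\eta\big(\mathrm{Var}_zf+c(z)\big)+e(z)\qquad\forall z\in\mathcal Z.\tag{4}$$

Write $q\approx_{R,k}q'$ if $|q-q'|\le R+e$ for some $e\in k\mathcal E$. Since $\mathcal E$ is convex, both subscripts add under the triangle inequality. Set
$$n=2d+1,\quad K=16n,\quad J=\lceil\log_2(H/\eta)\rceil,\quad R_j=2^{1-j},\quad\eta_1=1120\,n\eta,\quad\tau=3\eta_1J^2 .$$

**Regularized equations:** The search has $J$ levels. At level $j$ it holds centers $A_1,\dots,A_j\in[0,1]^{\mathcal Z}$. For $a\in[0,1]$ and $p=(x,y)\in\mathcal C$, define
$$\theta^j_z(a)=\eta_1\sum_{i\le j}\mathrm{sign}(A_i(z)-a)\,\ln\Big(1+\frac{|A_i(z)-a|}{R_i}\Big),$$
$$F_z(p,a)=\phi_z^\top x-a+\theta_z^j(a)\big(\phi_z^\top y-2a\,\phi_z^\top x+a^2+c(z)\big).$$
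Let $q_p(z)$ be the root of $F_z(p,\cdot)$ in $[0,1]$, which exists and is unique by Claim 1 in Appendix B. We suppress the level in $F_z$ and $q_p$. A *level-$j$ solution* is a point $p\in\mathcal C$ with $p=p_{\mathcal Fq_p}$.

The last term of $F_z$ pulls $q_p$ toward the centers. Its strength scales with the variance, as the oracle's noise does. Note also that $F_z$ is affine in $p$.

**Elimination:** A *model* is any kernel satisfying Assumption 2 and (3). A point $u\in\mathcal C$ is *compatible* with a query $p$ and reply $(\hat p,e)$ if some model both satisfies (4) for $f=\mathcal Fq_p$ and has a level-$j$ solution within $\zeta$ of $u$. Two points $u,u'$ are *far* unless $q_u\approx_{R_j/4,K}q_{u'}$.

> **Algorithm 1: Fixed point search**
>
> 1. Set $A_1=0$. Fix a $\zeta$-net $\mathcal N\subset\mathcal C$ with $\ln|\mathcal N|=\tilde O(d)$.
> 2. For $j=1,\dots,J$:
>    - Set $U=\{u\in\mathcal N:q_u\approx_{4R_j,3K}A_j\}$.
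>    - While $U$ contains a far pair, choose $p\in\mathcal C$ such that every reply in $\mathcal C\times\mathcal E$ is incompatible with a member of at least a $1/n$ fraction of the far pairs. Call the oracle on $\mathcal Fq_p$, and delete the incompatible points from $U$.
>    - Set $A_{j+1}=q_u$ for any $u\in U$.
> 3. Return $A_{J+1}$.

**Theorem 1 (Search).** Suppose $\mathcal F$ satisfies (1) and $\tau\le1/12$. Then Algorithm 1 is well defined and makes $\tilde O(d^2)$ oracle calls. It returns a $(\tau,c,e)$-VRFP of $\mathcal F$ for some $e\in K\mathcal E$. Here $\tau=\tilde O(d\eta)$.

*Proof sketch.* Suppose every query has a reply that destroys few far pairs. Brouwer's theorem gives a point $p$ that is a convex combination of $n$ such replies to queries near $p$. Some far pair survives all of them, so one survivor $u$ is far from $p$. Consider the triple where $q_p$ deviates most from $q_u$, after allowing for the errors $e$. There, all $n$ replies give $F_z$ the same strict sign. This is impossible, because $F_z$ is affine and vanishes at $p$. Appendix B gives the full proof.

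## 5 Implementing the oracle by self-play

**Remark 3 (Challenge 3).** Without a simulator, some triples remain poorly estimated, and which ones they are depends on the query. No single error bar need cover all queries. The search only requires that the *one-step expectation* of the excess error have a common bound, which is condition (3).

**Theorem 2 (Oracle).** Let $H\ge D$. A moment oracle can be implemented with $\tilde O(d^{12}/\eta^2)$ episodes for an initial calibration, and the same number per call. It satisfies
$$\kappa_{\bar H}(\eta c)=\tilde O(d^3\eta),\qquad\sup_{e\in\mathcal E}e(s_1)=\tilde O(d^2\eta).$$
The calibration and each call fail with probability at most $\delta$.

*Proof sketch.* Variance-weighted regression gives error $\eta\mathrm{Var}_zf+b(z)$, where $b$ depends on $f$ and has small accumulated size. Each such $b$ has a potential function, whose backup is a vector in $\mathbb R^d$. Calibration encloses all these vectors in one convex body. The centroid of the body dominates all of them up to a factor $d+1$. A second centroid bounds the expected excess. See Appendix C.

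Combining Theorems 1 and 2 with Section 3 gives the main result, which is proved in Appendix D.

**Theorem 3 (Horizon-free self-play).** Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1)$. There is an algorithm that uses
$$\frac{d^{24}}{\epsilon^4}\cdot\mathrm{polylog}\Big(\frac{2dH}{\epsilon\delta}\Big)$$
episodes and returns an $\epsilon$-Nash equilibrium with probability at least $1-\delta$.

## 6 Extensions

The proofs for this section are in Appendix E.

**Discounted games:** Let $r\in[0,1]$, and let the payoff be $(1-\gamma)\mathbb E\sum_{t\ge1}\gamma^{t-1}r(z_t)$. The learner may restart at $s_1$. A single fixed point now suffices.

**Theorem 4 (Stationary strategies).** Under Assumption 2, a stationary $\epsilon$-Nash equilibrium can be found with probability at least $1-\delta$ from $\tilde O(d^{24}/\epsilon^2)$ episodes of length $\tilde O(d+(1-\gamma)^{-1})$.

For unnormalized payoffs and accuracy $\epsilon'$, this is $\tilde O(\mathrm{poly}(d)(1-\gamma)^{-3}\epsilon'^{-2})$ transitions, for every $\epsilon'<1/(1-\gamma)$. The dependence on $\gamma$ and $\epsilon'$ matches the lower bound for tabular MDPs with a simulator (Azar et al., 2013).

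**Unknown rewards:** Theorems 3 and 4 also hold if $r$ is an unknown linear function of $\phi_z$ and the learner observes $r(z_t)$.

**Exploration must use the reward:** Our queries, and hence our exploration policies, depend on $r$. For general reward functions, this cannot be avoided.

**Proposition 2.** There is a constant $\epsilon_0>0$ such that the following holds for $d=6$ and all large $H$. Suppose a learner collects its episodes before seeing $r$, and then returns an $\epsilon_0$-Nash equilibrium with probability at least $0.9$ in every game satisfying Assumptions 1 and 2. Then it needs $\Omega(H^{1/4})$ episodes.

## 7 Conclusion

Learning an equilibrium of a linear zero-sum game by self-play requires only polylogarithmic dependence on the horizon. We have not optimized the power of $d$, and we do not know whether $\epsilon^{-2}$ is attainable with a fixed deadline. A computationally efficient algorithm and horizon-free regret against an uncontrolled opponent are also left open.

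## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 1

Let $I_t$ be the counter at step $t$, let $G_t=\sum_{k<t}r(z_k)$, and write $\kappa=\kappa_h(\tau c)$. Define
$$M_t=G_t+V_{I_t}(s_t),\qquad M_{t+1/2}=G_{t+1}+q_{I_t}(z_t).$$
Stop this process at time $(h\wedge T_m)+1$. Stop it earlier, at $t+1/2$, if $\sum_{k\le t}\tau c(z_k)>1$. This *overflow* has probability at most $2\kappa$. For part (b), also stop at an integer time $t$ if $V_{I_t}(s_t)=1$.

The stopped process lies in $[0,3]$. On this interval, the functions $\psi_\pm(x)=x\pm2\tau x^2$ have slopes in $[0,2]$ and differ from $x$ by at most $18\tau$.

**Part (a).** From $t$ to $t+1/2$, the conditional mean of $M$ does not decrease, by the minimax property. By Jensen's inequality, neither does that of $\psi_+(M)$.

Now condition on the history at time $t+1/2$. Put $i=I_t$ and $f=\mathcal F_iq_i=(1-\lambda)V_i+\lambda V_{i-1}$. Then $M_{t+1}$ has mean $G_{t+1}+P_{z_t}f$ and variance at least $\mathrm{Var}_{z_t}f$. Definition 1 gives
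$$\mathbb E\psi_+(M_{t+1})\ge\psi_+(G_{t+1}+P_{z_t}f)+2\tau\mathrm{Var}_{z_t}f\ge\psi_+(M_{t+1/2})-2\tau c(z_t)-2e_i(s_t).$$

Over the completed steps, $\sum_t\tau c(z_t)\le\min\{1,\sum_{t\le h}\tau c(z_t)\}$, which has mean at most $2\kappa$. The counter moves independently of the next state, and $P_ze_i\le\tau c(z)$ for every $i$. Hence $\sum_te_{I_t}(s_t)$ over these steps has mean at most $e_m(s_1)+2\kappa$. It follows that
$$\mathbb EM_{\rm stop}\ge V_m(s_1)-18\tau-2e_m(s_1)-8\kappa.$$
The reward through step $h\wedge T_m$ is always at least $M_{\rm stop}-1$. It equals $M_{\rm stop}$ unless there is overflow or $T_m>h$. This proves (a).

**Part (b).** Before stopping, $V_{I_t}(s_t)=\mathrm{val}(r+q_{I_t})(s_t)$. The same argument with the concave function $\psi_-$ gives
$$\mathbb EM_{\rm stop}\le V_m(s_1)+18\tau+2e_m(s_1)+8\kappa.$$
Since $h\le H$, the reward is at most $1$. Without overflow it is at most $M_{\rm stop}$, because the extra stopping rule gives $M_{\rm stop}\ge1$. This proves (b). ∎

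### A.2 Proof of Lemma 1

By dynamic programming, $\kappa_i(b)=X_i(s_1)$, where $X_0=0$ and
$$X_{i+1}(s)=\max_{z\in\mathcal Z(s)}\big[1-\exp(-b(z))+\exp(-b(z))P_zX_i\big].\tag{5}$$
For the second assertion, take $X_i=V_i^\star$ instead. In both cases $X_i$ is nondecreasing in $i$, and $X_h\le1$. Put
$$x_i=\mu(X_i+a),\qquad\alpha_i=\max_z\frac{\phi_z^\top x_{i+1}}{\phi_z^\top x_i}\ge1.$$
The function $X_{i+1}+a$ is the maximum or minimax value of entries that are affine in $\phi_z^\top x_i$ with nonnegative coefficients. Therefore
$$X_{i+2}+a\le\alpha_i(X_{i+1}+a),\qquad\text{and so}\qquad\alpha_{i+1}\le\alpha_i.\tag{6}$$

Let $\Gamma$ be the cone generated by the features. Define $I_i=\int_\Gamma\exp(-\xi^\top x_i)\,d\xi$, using Lebesgue measure on the span of $\Gamma$. This is the classical characteristic function of the cone. It is finite, because $\xi^\top x_i\ge a\|\xi\|_2$ on $\Gamma$.

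Let $z$ attain $\alpha_i$. Any line parallel to $\phi_z$ that meets $\Gamma$ does so in a half-line starting at some $\xi_0\in\Gamma$. The integral along this half-line is $\|\phi_z\|_2\exp(-\xi_0^\top x_i)/\phi_z^\top x_i$. Since $\xi_0^\top x_{i+1}\ge\xi_0^\top x_i$, we get $I_{i+1}\le I_i/\alpha_i$.

On $\Gamma$ we also have $\xi^\top x_h\le(1+1/a)\xi^\top x_0$. Rescaling gives $I_h\ge(1+1/a)^{-d}I_0$. Thus
$$\alpha_{h-1}^h\le\prod_{i=0}^{h-1}\alpha_i\le(1+1/a)^d.$$
Applying (6) $k$ times completes the proof. ∎

## Appendix B. Proof of Theorem 1

Throughout, $|\theta_z^j|\le\bar\theta:=\eta_1J^2\le1/4$. Also, $4\zeta\le R_j/16$ for $j\le J$.

### B.1 Roots and comparison

**Claim 1.** The root $q_p(z)$ exists and is unique. Moreover,
$$|F_z(p,a)-F_z(p',a)|\le2\Delta_z(p,p'),\qquad\|q_p-q_{p'}\|_\infty\le4\|p-p'\|.$$
Every model has a solution at every level.

*Proof.* The factor multiplying $\theta_z^j$ equals $\sigma_z^2(p)+(\phi_z^\top x-a)^2+c(z)$. It is positive and $2$-Lipschitz in $a$. The function $\theta_z^j$ is continuous and nonincreasing, with $\theta_z^j(0)\ge0\ge\theta_z^j(1)$. So $F_z(p,0)\ge0\ge F_z(p,1)$, and $F_z(p,\cdot)$ decreases at rate at least $1/2$.

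The first bound follows from $1+3\bar\theta\le2$, and it implies the second. By (1), $p\mapsto p_{\mathcal Fq_p}$ is therefore a continuous self-map of $\mathcal C$. Brouwer's theorem gives a solution. ∎

For a given model, put $\Psi_z(f,a,\theta)=P_z(f-a)+\theta\big(P_z[(f-a)^2]+c(z)\big)$. Then $F_z(p_f,a)=\Psi_z(f,a,\theta_z^j(a))$.

**Claim 2 (Comparison).** Let $f,f',a,a'$ take values in $[0,1]$. Let $|\theta'|\le1/4$ and $\theta\le\theta'-g$, with $g\ge0$. Suppose $(f-a)-(f'-a')\le v-v_0$ for a function $v\ge0$ and a number $v_0\ge0$. Then
$$\Psi_z(f,a,\theta)\le\Psi_z(f',a',\theta')-g\big(\mathrm{Var}_zf+c(z)\big)+\tfrac32P_zv-\tfrac12v_0 .$$

*Proof.* The function $\psi(x)=x+\theta'x^2$ has slope in $[\frac12,\frac32]$ on $[-1,1]$. Hence $\psi(f-a)-\psi(f'-a')\le\frac32v-\frac12v_0$. Take expectations, and use $P_z[(f-a)^2]\ge\mathrm{Var}_zf$. ∎

The substitution $(f,a,\theta)\mapsto(1-f,1-a,-\theta)$ negates $\Psi_z$ and preserves variances. So the mirror image of Claim 2 also holds. We therefore prove only one side of each two-sided bound below.

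### B.2 A good query exists

**Claim 3.** If $U$ contains a far pair, the query required by Algorithm 1 exists.

*Proof.* Suppose instead that every query has a reply destroying less than a $1/n$ fraction of the far pairs. Cover $\mathcal C$ by finitely many open $\zeta$-balls with centers $p_i\in\mathcal C$. Let $(\hat p_i,e_i)$ be such a reply to $p_i$, and let $(\omega_i)$ be a partition of unity subordinate to the cover.

The map $p\mapsto\sum_i\omega_i(p)\hat p_i$ has a fixed point $p\in\mathcal C$. By Carathéodory's theorem, $p$ is a convex combination of at most $n$ points $\hat p_i$ with $\|p_i-p\|<\zeta$. Keep only these indices. Some far pair is compatible with all of their replies. It suffices to show that each member $u$ of this pair satisfies
$$q_u\approx_{R_j/8,\,6n}q_p.\tag{7}$$
Indeed, $12n\le K$, so the pair would then not be far.

Since $u\in U$, there is $e_u\in\mathcal E$ with $|q_u-A_j|\le4\rho$, where $\rho=R_j+Ke_u$. Put
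$$e=\tfrac K8e_u+4\sum_ie_i\in6n\mathcal E.$$
Suppose that $M=\max_z(q_p-q_u-e)(z)$ exceeds $R_j/8$. Let $z$ attain the maximum, and set $a=q_p(z)$.

Fix $i$, and work in a model that witnesses compatibility of $u$ with reply $i$. Let $p'$ be its solution within $\zeta$ of $u$. Put $f=\mathcal Fq_{p_i}$, $f'=\mathcal Fq_{p'}$ and $a'=q_{p'}(z)$. Then $\Psi_z(f',a',\theta_z^j(a'))=0$. By Claim 1 and (1),
$$f-f'\le M+e+8\zeta,\qquad a-a'\ge M+e(z)-4\zeta\ge\rho(z)/16 .$$

The interval $[a',a'+\rho(z)/16]$ lies within $6\rho(z)$ of $A_j(z)$. On it, the $j$-th term of $\theta_z^j$ decreases at rate at least $\eta_1/(7\rho(z))$. Hence
$$\theta_z^j(a)\le\theta_z^j(a')-\eta_1/112=\theta_z^j(a')-10n\eta.$$
Apply Claim 2 with $v=e+12\zeta$ and $v_0=e(z)\ge4e_i(z)$. Using (3),
$$F_z(p_f,a)\le-10n\eta\big(\mathrm{Var}_zf+c(z)\big)+9n\eta\,c(z)+18\zeta-2e_i(z).$$
By (4) and Claim 1, replacing $p_f$ by $\hat p_i$ adds at most $2\eta(\mathrm{Var}_zf+c(z))+2e_i(z)$. Since $n\ge3$ and $c\ge1/H$,
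$$F_z(\hat p_i,a)\le-\eta c(z)+18\zeta<0 .$$
This holds for every $i$, with the same $z$ and $a$. As $F_z$ is affine in its first argument, $F_z(p,a)<0$. This contradicts $a=q_p(z)$ and proves (7). ∎

Each call multiplies the number of far pairs by at most $1-1/n$. The total number of calls is therefore at most $J(1+2n\ln|\mathcal N|)=\tilde O(d^2)$.

### B.3 Completing the proof

At each level, fix a solution $p^j$ of the true model, and write $q^j=q_{p^j}$. We show by induction that
$$q^j\approx_{3R_j,3K}A_j\qquad\text{and}\qquad q^j\approx_{R_{j+1},K}A_{j+1}.\tag{8}$$

The first relation implies the second. A net point $u^\star$ within $\zeta$ of $p^j$ starts in $U$ and is never deleted. At the end of the level, it is not far from the chosen point. Finally, $R_j/4+4\zeta\le R_{j+1}$.

The first relation is trivial for $j=1$. For $j\ge2$, induction gives $e\in K\mathcal E$ with $|q^{j-1}-A_j|\le R_j+e$. Suppose that $\max(q^j-q^{j-1}-2e)>2R_j$, and let $z$ attain the maximum. Put $a=q^j(z)$ and $a'=q^{j-1}(z)$. Then $a>a'$ and $a>A_j(z)+R_j$, so
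$$\theta_z^j(a)\le\theta_z^{j-1}(a')-\eta_1\ln2.$$
Apply Claim 2 to $f=\mathcal Fq^j$ and $f'=\mathcal Fq^{j-1}$, with $v=2e$ and $v_0=2e(z)$. It gives $0\le(3K\eta-\eta_1\ln2)\,c(z)$, which is false. Thus $|q^j-q^{j-1}|\le2R_j+2e$, and (8) follows.

Now let $q=A_{J+1}$, $f=\mathcal Fq$ and $f^J=\mathcal Fq^J$. The residual $\varrho=|q^J(z)-P_zf^J|\le1$ satisfies $\varrho\le\bar\theta(\mathrm{Var}_zf^J+\varrho^2+c(z))$. Hence $\varrho\le2\bar\theta(\mathrm{Var}_zf^J+c(z))$.

By (8), $|q-q^J|\le\eta/H+e$ for some $e\in K\mathcal E$. By (1) and (3), $P_z|f-f^J|\le(K+1)\eta c(z)$. The two variances differ by at most twice this amount. Therefore
$$|q(z)-P_zf|\le2\bar\theta\big(\mathrm{Var}_zf+c(z)\big)+(2K+3)\eta c(z)+e(z)\le\tau\big(\mathrm{Var}_zf+c(z)\big)+e(z).$$
Also $P_ze\le K\eta c(z)\le\tau c(z)$. ∎

## Appendix C. Proof of Theorem 2

Let $\iota$ be a sufficiently large constant multiple of $\ln(dH/(\eta\delta))$. Put $\beta=14\sqrt{d\iota}$ and $N=\lceil8d\beta^2/\eta^2\rceil$. A *batch* consists of $N$ episodes that are i.i.d. given the past, and $\hat{\mathbb E}$ denotes the average over a batch. The choice of $\iota$ covers all union bounds below.

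### C.1 Exploration

We use Theorem 1 of Zhang et al. (2024). Consider a time-homogeneous MDP satisfying Assumption 2, with mean reward $\phi^\top\vartheta$, where $\|\vartheta\|_2\le\sqrt d$, and with total reward in $[0,1]$ almost surely. With probability $1-\delta$, their algorithm has regret $\tilde O(d^{5.5}\sqrt k+d^{6.5})$ over $k$ episodes.

**Claim 4 (Probe).** Given $b\ge0$, a procedure $\mathrm{Probe}(b)$ uses $\tilde O(d^{11}/\eta^2)$ episodes and returns a batch such that, with high probability,
$$\kappa_{H-1}(b)\le\hat{\mathbb E}\min\Big\{1,\sum_{t<H}b(z_t)\Big\}+\eta/2 .$$

*Proof.* Simulate the following horizon-$H$ MDP over joint actions. From $z$, move to a winning state with probability $1-\exp(-b(z))$, and otherwise follow $P_z$. The winning state pays $1$ and leads to an absorbing state. All other rewards are zero.

Give $z$ the feature $(\exp(-b(z))\phi_z,\ 1-\exp(-b(z)),\ 0,\ 0)$, and give the two new states the last two unit vectors. The cited theorem applies in dimension $d+3$, and the optimal value is $\kappa_{H-1}(b)$. After $\tilde O(d^{11}/\eta^2)$ episodes, the uniform mixture of the policies played is $\eta/4$-optimal. Run this mixture for one batch in the real game, and apply Hoeffding's inequality. ∎

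### C.2 Evaluating one function

The next procedure is a batched form of the variance-weighted regression in Zhou and Gu (2022) and Zhang et al. (2024).

**Claim 5.** There is a fixed finite class $\mathcal B\subset[0,1]^{\mathcal Z}$, with $\ln|\mathcal B|\le d^2\iota$, for which the following holds. Given $f:\mathcal S\to[0,1]$, using $\tilde O(d)$ probes we can find $\hat p\in\mathcal C$ and $b\in\mathcal B$ such that, with high probability,
$$\kappa_{H-1}(b)\le\eta,\qquad\Delta_z(\hat p,p_f)\le\eta\mathrm{Var}_zf+b(z)\quad\forall z.$$

*Proof.* Start with $\Lambda=I$ and $\hat p=0$. In each round, define
$$u(z)=\beta\|\phi_z\|_{\Lambda^{-1}},\quad v(z)=\sigma_z^2(\hat p)+3u(z)+\zeta,\quad b^0(z)=\min\Big\{1,\ \zeta+\frac{2u(z)^2}{\eta v(z)}\Big\}.$$
The function $b^0$ depends on the bounded $O(d^2)$-dimensional parameter $(\hat p,\Lambda^{-1/2})$. Since $v\ge\zeta$, the dependence is Lipschitz with constant polynomial in $d,\beta,1/\zeta$. A net therefore gives a class $\mathcal B$ that always contains some $b$ with $b^0\le b\le\min\{1,b^0+\zeta\}$.

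Call $\mathrm{Probe}(b)$. If $\sum\|\phi_z\|^2_{\Lambda^{-1}}/v(z)<1$, where the sum is over the transitions of the batch, return $(\hat p,b)$. Otherwise, give each new transition the weight $1/v(z)$, and add $\sum\phi_z\phi_z^\top/v(z)$ to $\Lambda$. Index all weighted transitions so far by $t$, with features $\phi_t$, weights $1/v_t$ and next states $s_t'$. Compute
$$\tilde x=\Lambda^{-1}\sum_t\phi_tf(s_t')/v_t,\qquad\tilde y=\Lambda^{-1}\sum_t\phi_tf(s_t')^2/v_t.$$
Let the new $\hat p$ be a point of $\mathcal C$ nearest to $(\tilde x,\tilde y)$ in the norm $\|(x,y)\|_\Lambda=\max\{\|x\|_\Lambda,\|y\|_\Lambda\}$.

**Termination:** Each update at least doubles $\det\Lambda$. After $k$ updates, $\det\Lambda\le(1+kNH/\zeta)^d$. So there are $\tilde O(d)$ rounds. In the last round,
$$\hat{\mathbb E}\sum_tb(z_t)\le2H\zeta+2\beta^2/(\eta N)\le\eta/2.$$
Claim 4 then gives $\kappa_{H-1}(b)\le\eta$.

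**Confidence:** We show by induction that $\|\hat p-p_f\|_\Lambda\le\beta$ in every round. This holds initially. Whenever it holds, $\Delta_z(\hat p,p_f)\le u(z)$, and hence
$$\mathrm{Var}_zf\le v(z)\le\mathrm{Var}_zf+6u(z)+\zeta.\tag{9}$$

Let $\xi_t$ be the regression noise for either $f$ or $f^2$. Then $|\xi_t|\le1$, and its conditional variance is at most $4\mathrm{Var}_{z_t}f$. For fixed $w$, put
$$Y_t=\frac{w^\top\phi_t\,\xi_t}{v_t}\,\mathbb 1\{|w^\top\phi_t|\le v_t,\ \mathrm{Var}_{z_t}f\le v_t\}.$$
Since $|Y_t|\le1$, the process $\exp\sum_t\big(Y_t-4(w^\top\phi_t)^2/v_t\big)$ is a supermartingale. Apply Ville's inequality and a union bound over an inverse-polynomial net of the ball of radius $2\sqrt{d\iota}$. With high probability, $\sum_tY_t\le4\|w\|_\Lambda^2+d\iota$ after every update, for all net points.

Put $S=\sum_t\phi_t\xi_t/v_t$, and suppose $S\ne0$. Take the net point $w$ nearest to $w_0=\sqrt{d\iota}\,\Lambda^{-1}S/\|S\|_{\Lambda^{-1}}$. For a fine enough net, $\|w\|_\Lambda\le1.1\sqrt{d\iota}$ and $|(w-w_0)^\top S|\le0.1$. Since $\Lambda$ only grows, $|w^\top\phi_t|\le v_t$ for all $t$. By (9) for the earlier rounds, all the indicators equal one. It follows that $\|S\|_{\Lambda^{-1}}\le6\sqrt{d\iota}$.

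The regression error in $\|\cdot\|_\Lambda$ is thus at most $6\sqrt{d\iota}+\sqrt d\le\beta/2$. Projection at most doubles it, which completes the induction.

**Error bar:** Combine $u\le\eta v/4+u^2/(\eta v)$ with (9) and $\eta\le1/5$. This gives $u\le\eta\mathrm{Var}_zf+\zeta+2u^2/(\eta v)$. Since also $\Delta_z\le1$ on $\mathcal C$, the claim follows. ∎

### C.3 Potentials

Call $b\in\mathcal B$ *small* if $\kappa_{H-1}(b)\le\eta$. For $w\in\mathbb R^d$ and $z\in\mathcal Z(s)$, define
$$\mathrm{adv}_w(z)=\max_{z'\in\mathcal Z(s)}(\phi_{z'}-\phi_z)^\top w\ge0.$$
Let $\mathcal K_0=\{w:\|w\|_2\le\sqrt d,\ \phi_z^\top w\ge0\ \forall z\}$, and put $\eta_2=20D\eta$.

**Claim 6.** Each small $b$ has a vector $w_b\in\mathcal K_0$ and a function $g_b\ge\mathrm{adv}_{w_b}$ such that $b(z)\le4g_b(z)$ whenever $\phi_z^\top w_b\le1/2$. With high probability, a batch satisfies
$$\hat{\mathbb E}\Big[\sum_{t\le H}g_b(z_t)+\max_{t\le H}\phi_{z_t}^\top w_b\Big]\le\eta_2\qquad\text{for all small }b.\tag{10}$$

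*Proof.* Take $X_i$ from (5), and let $L=\lceil H/D\rceil$. Define
$$W=\frac1L\sum_{i=1}^LX_i,\qquad w_b=\mu(W-X_L/L),\qquad g_b(z)=W(z)-\phi_z^\top w_b .$$
Averaging (5) gives $g_b(z)\ge(1-\exp(-b(z)))(1-\phi_z^\top w_b)\ge0$. This proves the deterministic assertions. It also gives $\phi_z^\top w_b\le W(z)\le X_L(z)$.

At any stopping time $T\le H$, a joint policy can switch to one attaining $X_L$. Since $H+L-1\le\bar H$, (2) gives
$$\mathbb E\big[X_L(s_T)\mathbb 1\{T\le H\}\big]\le\kappa_{\bar H}(b)\le5\eta.\tag{11}$$
Thus $Y=\max_t\phi_{z_t}^\top w_b$ satisfies $\mathbb P(Y\ge y)\le5\eta/y$. Integrating gives $\mathbb EY\le5\eta\ln(1/\eta)\le2D\eta$. By Hoeffding's inequality, $\hat{\mathbb E}Y\le3D\eta$ except with probability $\exp(-2N\eta^2)$.

Let $G=\sum_{t\le H}g_b(z_t)$. Conditionally on the history up to $s_k$, telescoping gives
$$\mathbb E\sum_{t=k}^Hg_b(z_t)\le W(s_k)+\frac1L\sum_{t=k+1}^H\mathbb EX_L(s_t).$$
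With (11), this yields $\mathbb EG\le5(1+D)\eta\le6D\eta$. It also shows that, given the history through $z_k$, the expected sum from step $k$ onward is at most $2+D\le2D$.

We now use Khas'minskii's moment argument. Expanding $G^k$ over ordered indices and conditioning successively gives $\mathbb EG^k\le k!\,(2D)^{k-1}\mathbb EG$. Hence $\mathbb E\exp(G/(4D))\le1+\mathbb EG/(2D)\le\exp(3\eta)$. By Chernoff's bound, $\hat{\mathbb E}G\le16D\eta$ except with probability $\exp(-N\eta)$. A union bound over $\mathcal B$ proves (10). ∎

### C.4 Calibration

We use two classical facts about the centroid $\bar w$ of a convex body $\mathcal K\subset\mathbb R^d$.

- A convex subset that omits $\bar w$ has at most $2/3$ of the volume of $\mathcal K$ (Grünbaum, 1960).
- Every $w\in\mathcal K$ can be written as $w=(d+1)\bar w-dw'$ with $w'\in\mathcal K$ (Minkowski–Radon).

For $\mathcal K\subset\mathcal K_0$, the second fact implies
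$$\phi_z^\top w\le(d+1)\phi_z^\top\bar w\qquad\forall w\in\mathcal K,\ z\in\mathcal Z.\tag{12}$$

Put $\eta_3=4(d+1)\eta_2$. For an episode, define the convex functions
$$\ell(w)=\sum_{t\le H}\mathrm{adv}_w(z_t)+\max_{t\le H}\phi_{z_t}^\top w,\qquad\ell'(x)=\sum_{t<H}\phi_{z_t}^\top x .$$

> **Algorithm 2: Calibration**
>
> 1. Store one batch from an arbitrary joint policy.
> 2. Let $\mathcal K$ be the set of $w\in\mathcal K_0$ with $\hat{\mathbb E}\ell(w)\le\eta_2$ on every stored batch. Let $\mathcal K'$ be the set of $x\in\mathcal K_0$ with $\hat{\mathbb E}\ell'(x)\le3\eta_3$ on every stored batch. Let $\bar w$ and $\bar x$ be their centroids.
> 3. Set $b^\circ(z)=4(d+1)\,\mathrm{adv}_{\bar w}(z)+\big(4(d+1)\phi_z^\top\bar w-1\big)_+$ and $\bar b(z)=b^\circ(z)+(d+1)\phi_z^\top\bar x$.
> 4. Call $\mathrm{Probe}(\bar b)$. If the new batch has $\hat{\mathbb E}\ell(\bar w)\le\eta_2$ and $\hat{\mathbb E}\ell'(\bar x)\le3\eta_3$, stop without storing it. Otherwise, store it and return to step 2.

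Both sets always contain the ball of radius $\zeta$ around $\zeta\mu(1)$, because $\phi_z^\top w\in[0,2\zeta]$ on that ball. Every nonfinal round removes the centroid from one of the sets. So there are $\tilde O(d)$ rounds.

After stopping, define
$$c=\bar b/\eta+1/H,\qquad e_b(s)=\max_{z\in\mathcal Z(s)}\big(b(z)-b^\circ(z)\big)_+\quad\text{for }b\in\mathcal B.$$
Call $e_b$ *accepted* if $\hat{\mathbb E}\sum_{t\le H}e_b(s_t)\le\eta_3$ on every stored batch. Let $\mathcal E$ be the convex hull of $0$ and the accepted functions. On input $f$, the oracle runs the procedure of Claim 5 and replies with $(\hat p,e_b)$. The stated episode counts follow from Claim 4.

**Size bounds:** Every episode starts at $s_1$, so $e(s_1)\le\eta_3=\tilde O(d^2\eta)$ for all $e\in\mathcal E$.

If the second term of $b^\circ$ is positive at some step, then $4(d+1)\max_t\phi_{z_t}^\top\bar w>1$. Hence every episode satisfies
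$$\min\Big\{1,\sum_{t<H}\bar b(z_t)\Big\}\le4(d+1)\ell(\bar w)+(d+1)\ell'(\bar x).$$
The stopping rule and Claim 4 give $\kappa_{H-1}(\bar b)=\tilde O(d^3\eta)$. By (2) and subadditivity, $\kappa_{\bar H}(\eta c)=\tilde O(d^3\eta)$.

**Property (4):** We have $b\le b^\circ+e_b\le\eta c+e_b$. By Claim 5, it remains to show that $e_b$ is accepted for every small $b$.

By (10), $w_b\in\mathcal K$. Write $w_b=(d+1)\bar w-dw'$ with $w'\in\mathcal K$. Consider a stored step $z_t$ and any $z\in\mathcal Z(s_t)$. If $\phi_z^\top w_b>1/2$, then (12) gives $b^\circ(z)\ge1\ge b(z)$. Otherwise,
$$\tfrac14b(z)\le g_b(z)=g_b(z_t)+(\phi_{z_t}-\phi_z)^\top w_b\le g_b(z_t)+(d+1)\,\mathrm{adv}_{\bar w}(z)+d\,\mathrm{adv}_{w'}(z_t).$$
Thus $e_b(s_t)\le4g_b(z_t)+4d\,\mathrm{adv}_{w'}(z_t)$. Summing over $t$ and averaging over a stored batch gives at most $4\eta_2+4d\eta_2=\eta_3$.

**Property (3):** For fixed $e:\mathcal S\to[0,1]$, the process $\exp\sum\big(\frac12P_{z_t}e-e(s_{t+1})\big)$ is a supermartingale along a batch. So, except with probability $\exp(-N\eta)$,
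$$\hat{\mathbb E}\ell'(\mu(e))\le2\,\hat{\mathbb E}\sum_{t\le H}e(s_t)+2\eta .$$
The function $e_b$ is $12(d+1)$-Lipschitz in $\bar w$. Take a union bound over $b\in\mathcal B$ and a $\zeta/(12(d+1))$-net of $\mathcal K_0$. The display then holds for all possible $e_b$ and all stored batches, with $3\eta$ in place of $2\eta$.

Every accepted $e_b$ therefore has $\mu(e_b)\in\mathcal K'$. By (12) applied to $\mathcal K'$,
$$P_ze_b\le(d+1)\phi_z^\top\bar x\le\eta c(z).$$
This extends to $\mathcal E$ by convexity. ∎

## Appendix D. Proof of Theorem 3

By Theorems 1 and 2, every VRFP that we compute has
$$\tau=\tilde O(d\eta),\qquad\kappa_{\bar H}(\tau c)\le(\tau/\eta)\,\kappa_{\bar H}(\eta c)=\tilde O(d^4\eta),\qquad e_i(s_1)=\tilde O(d^3\eta).$$
Choose $\eta=\epsilon/\tilde O(d^4)$ so that $\epsilon_{\bar H}\le\epsilon/10$ in Proposition 1. Calibrate once, and use the same $c$ for all stages. Each VRFP costs $\tilde O(d^{14}/\eta^2)=\tilde O(d^{22}/\epsilon^2)$ episodes. Divide $\delta$ equally among the calibration and the oracle calls.

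Put $\omega=\epsilon/(100D)$ and $m_0=\lceil C\omega^{-2}\ln(2/\epsilon)\rceil$, for a large absolute constant $C$.

**Case $H<D$:** Here no oracle is needed. Xie et al. (2020) prove that, in a linear game with linear rewards in $[-1,1]$, their self-play algorithm has total duality gap $\tilde O(\sqrt{d^3H^4k})$ over $k$ episodes, with high probability. Append $r$ to the features and rescale. The uniform mixtures of the strategies played form an $\epsilon$-Nash equilibrium once $k=\tilde O(d^3D^4/\epsilon^2)$.

**Case $D\le H\le m_0$:** Take $\lambda=1$ and $m=H$, so that $T_m=H$. By Proposition 1, $(\pi^H,\nu^H)$ has gap at most $\epsilon/5$.

**Case $H>m_0$:** Take
$$\lambda=m_0/H,\qquad m_\pm=\lceil(1\pm\omega)m_0\rceil,\qquad H_\pm=\lfloor(1\pm2\omega)H\rfloor .$$
Note that $H_+\le\bar H$. Compute $q_1,\dots,q_{m_+}$, and return $(\pi^{m_-},\nu^{m_+})$.

We have $\mathbb P(T_m\le h)=\mathbb P(\mathrm{Bin}(h,\lambda)\ge m)$. By Chernoff's bound, each of the events $H_-\le T_{m_-}\le H$ and $H\le T_{m_+}\le H_+$ has probability at least $1-\epsilon/10$. In Proposition 1(b), removing the truncation at $T_m$ costs at most $\mathbb P(T_m<h)$.

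Apply part (a) at $(m_-,H)$ and part (b) at $(m_-,H_-)$ to get
$$\inf_\nu\mathrm{Pay}(\pi^{m_-},\nu)\ge V_{m_-}(s_1)-\epsilon/5\ge V^\star_{H_-}(s_1)-2\epsilon/5.$$
Apply part (b) at $(m_+,H)$ and part (a) at $(m_+,H_+)$ to get
$$\sup_\pi\mathrm{Pay}(\pi,\nu^{m_+})\le V_{m_+}(s_1)+\epsilon/5\le V^\star_{H_+}(s_1)+2\epsilon/5.$$
Since $H_+-H_-\le6\omega H_-$, Lemma 1 with $a=1$ gives
$$V^\star_{H_+}(s_1)-V^\star_{H_-}(s_1)\le2(2^{6d\omega}-1)\le12d\omega\le\epsilon/5.$$
So the gap is at most $\epsilon$.

The last two cases use at most $2m_0=\tilde O(d^2/\epsilon^2)$ VRFPs, for a total of $\tilde O(d^{24}/\epsilon^4)$ episodes. ∎

## Appendix E. Proofs for Section 6

### E.1 Proof of Theorem 4

Let $H=\lceil\max\{D,\ 2\ln(4/\epsilon)/(1-\gamma)\}\rceil$ and $B=(1-\gamma)H=\tilde O(d)$. Compute one VRFP with $\lambda=1-\gamma$ and reward $r/H$, which satisfies Assumption 1. The strategies $\pi^1$ and $\nu^1$ are stationary.

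The time $T_1$ is independent of the play. So $B\,\mathbb E\sum_{t\le H\wedge T_1}r(z_t)/H$ is the discounted payoff of the first $H$ steps. The remaining payoff lies in $[0,\gamma^H]$. By Proposition 1, the gap is at most
$$2B\epsilon_H+(B+1)\gamma^H\le2B\epsilon_H+2\exp(-B/2)\le2B\epsilon_H+\epsilon/2.$$
Taking $\eta=\epsilon/\tilde O(d^5)$ makes this at most $\epsilon$. The cost is $\tilde O(d^{14}/\eta^2)=\tilde O(d^{24}/\epsilon^2)$ episodes. ∎

### E.2 Unknown rewards

For $H<D$, the algorithm of Xie et al. (2020) already allows unknown linear rewards. Otherwise, let $\mathcal L$ be the span of the features seen so far. The reward is known on $\mathcal L$.

Call $\mathrm{Probe}(\mathbb 1\{\phi_z\notin\mathcal L\})$ and update $\mathcal L$, until a batch stays within the span used for that call. This takes at most $d+1$ calls. By Claim 4 and (2), every joint policy then leaves $\mathcal L$ within $H$ steps with probability at most $7\eta$. Replacing $r$ by the known function $r\,\mathbb 1\{\phi_z\in\mathcal L\}$ preserves Assumption 1 and changes every expected $H$-step total by at most $7\eta$. ∎

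### E.3 Proof of Proposition 2

Let $m=\lfloor H^{1/4}\rfloor$, and let $\xi\in\{\pm1\}^m$ be unknown. The states are an initial hub, the numbers $k\in[m]$, and an absorbing end state. At the hub, the maximizer picks $(j,\sigma)\in[m]\times\{\pm1\}$. Play moves to $k$ with probability
$$\frac{(j-k)^2}{4m^3}+\frac{1+\epsilon_0+\sigma\xi_k}{H},$$
and otherwise stays at the hub. For large $H$, it stays with probability at least $1/2$. At state $k$, the minimizer either returns to the hub or quits to the end state.

The transitions are linear in $(1,j,j^2,\sigma)$ at the hub, with two more coordinates for the deterministic moves. By John's theorem, a change of basis depending only on the features gives the norm bounds of Assumption 2 with $d=6$.

The reward function $r^k$ pays $1/(2H)$ at the hub and for returning. It pays $1/2$ for quitting from a state other than $k$, and zero otherwise. Assumption 1 holds. Always playing the *correct* action $(k,-\xi_k)$ guarantees $(1-\epsilon_0)/2$. Every other action leads to state $k$ with probability at least $2/H$.

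Let $\pi$ be the maximizer's strategy in an $\epsilon_0$-Nash equilibrium for $(\xi,r^k)$, and let the minimizer quit only at $k$. The payoff is at least $1/2-O(\epsilon_0)$. So state $k$ is reached within the first $\lfloor H/2\rfloor$ transitions with probability $O(\epsilon_0)$. The expected number of incorrect hub actions in that time is therefore $O(\epsilon_0H)$. By Markov's inequality, with probability $1-O(\epsilon_0)$, this half of the episode avoids $k$ and a strict majority of its hub actions are correct.

Let $\xi^k$ be $\xi$ with coordinate $k$ flipped. On trajectories that avoid $k$, the likelihood ratio between $\xi$ and $\xi^k$ is $(1\pm O(1/H))^H$, which lies between two positive absolute constants. The two majority events are disjoint. Hence, for small $\epsilon_0$, no $\pi$ works for both $(\xi,r^k)$ and $(\xi^k,r^k)$. For every $k$, the laws of the learner's data under $\xi$ and $\xi^k$ must then have total variation distance at least $0.8$. By Pinsker's inequality, their KL divergence is $\Omega(1)$.

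Now bound KL divergence by $\chi^2$ divergence. A hub step with action $(j,\sigma)$ contributes $O(1/H)$ for $k=j$, and $O(m^3/H^2)$ for each other $k$. The sum over $k$ is $O(1/H)$ per step, and so $O(1)$ per episode. By the chain rule, the learner needs $\Omega(m)$ episodes. ∎
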